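# Utility as Length: A Short Proof of Bisubmodularity for Utility Based Influence Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In utility based influence maximization, two messages spread through a social network. A user yields utility $u_1\ge 0$ or $u_2\ge 0$ if she receives only the first or only the second message, and $u_{1,2}$ if she receives both. Sabato, Azaria and Hazon proved that if $\max(u_1,u_2)\le u_{1,2}\le u_1+u_2$, then the expected total utility is monotone and bisubmodular. We give a short proof of their theorem directly from the definitions. The hypothesis says that $u_1$, $u_2$ and $u_{1,2}$ are the lengths of two intervals and of their union, and the theorem then reduces to inclusion–exclusion for two sets.

Under the same hypothesis, and with exact evaluation of the utility, the intervals also give a self-contained proof of the $\frac12$ guarantee of the greedy algorithm. This guarantee is tight whenever $u_1,u_2>0$.

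## KEYWORDS

Influence maximization, Bisubmodular functions, Coverage functions

## 1 INTRODUCTION

A campaign in a social network usually contacts a few users and relies on them to pass its message on. Choosing these users is the Influence Maximization (IM) problem. When the campaign has more than one message, it also matters which messages each user sees. For example, a road safety agency may have a cartoon that is widely shared and a survivor's testimony that is more persuasive. A driver who sees both should be affected at least as much as by either one, although the two effects may overlap.

Sabato, Azaria and Hazon [8] formalized this setting as the Utility Based Influence Maximization (UBIM) problem. Their main theorem [8, Theorem 5.1] states that the objective is monotone and bisubmodular, provided that the utility of both messages lies between the maximum and the sum of the individual utilities. Their proof computes marginal gains. It uses a three-set Venn diagram for monotonicity. For bisubmodularity it uses a four-set diagram with nine regions, splits each region in two, and expands four values of the objective in the resulting counts. It also relies on a characterization of bisubmodular functions by their marginal gains [1, 10].

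In this paper we show that these steps can be avoided. We represent the utility of a user as the length of a union of intervals, so that the objective becomes the measure of the set covered by the seeds. Monotonicity is then immediate, and bisubmodularity follows from the identity $\mu(P\cup Q)+\mu(P\cap Q)=\mu(P)+\mu(Q)$.

Under the hypothesis of [8], we provide the following:

- A proof of the full theorem that needs no marginal gains, no case analysis and no outside result.
- A direct proof of its known consequence that the greedy algorithm, with exact evaluations, attains at least half of the optimum.
- For every such choice of positive utilities, a family of networks on which the greedy ratio tends to $\frac12$.

## 2 RELATED WORK

Kempe et al. [6] proved that the spread of a single message is submodular. They fix all the coin flips in advance, after which the active set is a union of sets, one for each seed. The sampling method of Borgs et al. [3] treats the spread as the coverage of pairs that consist of an outcome of the coin flips and a node. We use both ideas, and attach a copy of the real line to each such pair.

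Several works handle the extreme cases of the hypothesis. Ohsaka and Yoshida [7] prove the $\frac12$ greedy guarantee for monotone $k$-submodular functions under a total size constraint. They apply it to the number of users who receive at least one of $k$ messages, which for $k=2$ is the case $u_1=u_2=u_{1,2}=1$. Du et al. [4] study a weighted sum of spreads in a continuous-time model, which corresponds to $u_{1,2}=u_1+u_2$. They encode a solution as a set of user–product pairs. For bisubmodular maximization, this encoding was used by Singh et al. [9].

The closest argument that we know is due to Aslay et al. [2]. They score a user by the range of the leanings that she is exposed to, including her own, so their score is also a length. With two items it gives either the maximum or the sum of the individual scores. They prove submodularity over user–item pairs by a case analysis of marginal gains, and then apply the greedy bound of Fisher et al. [5] for matroids.

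The tools that we use are standard. The measure of a union of sets is a textbook submodular function, and drawing three numbers as the sizes of two sets and their union is familiar from entropy diagrams. Our analysis of the greedy algorithm is the charging argument of [5, 7], specialized to unions of sets. Our contribution is the observation that this picture proves the theorem of [8] over its whole range of utilities. We know of no earlier proof for that range other than the original one.

## 3 PRELIMINARIES

### 3.1 The independent cascade model

A network is a finite directed graph $G=(V,E)$ with a probability on each edge. We use the coin flip formulation of the model [6]. Each edge is kept independently with its probability, and a node is active if it is reachable from a seed along kept edges. Every node is reachable from itself.

### 3.2 Monotone and bisubmodular set functions

Let $3^V$ denote the set of tuples $X=(X_1,X_2)$ of disjoint subsets of $V$. We call a pair $(e,i)\in V\times\{1,2\}$ a *seed*, and we identify $X$ with the set of seeds $\{(e,i): e\in X_i\}$. A seed $(e,i)$ is *available* for $X$ if $e\notin X_1\cup X_2$.

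*Definition 3.1.* A function $f:3^V\to\mathbb R$ is *monotone* if $f(X\cup\{s\})\ge f(X)$ whenever the seed $s$ is available for $X$.

*Definition 3.2.* A function $f:3^V\to\mathbb R$ is *bisubmodular* if all $X,Y\in 3^V$ satisfy
$$f(X\sqcup Y)+f(X\sqcap Y)\le f(X)+f(Y),$$
where

- $X\sqcup Y=\big((X_1\cup Y_1)\setminus(X_2\cup Y_2),\ (X_2\cup Y_2)\setminus(X_1\cup Y_1)\big)$,
- $X\sqcap Y=(X_1\cap Y_1,\ X_2\cap Y_2)$.

All that we need about these operations is that, as sets of seeds,
$$X\sqcup Y\subseteq X\cup Y\qquad\text{and}\qquad X\sqcap Y=X\cap Y.\tag{1}$$

## 4 THE MODEL

We recall the model of [8]. There are two messages, $M_1$ and $M_2$, and every edge has two probabilities, $p_1$ and $p_2$. For each edge and each $i$, a coin with the edge's bias $p_i$ decides whether it is kept for $M_i$. We write $\pi$ for an outcome of all the coin flips and $p(\pi)$ for its probability.

Given $\pi$, the seed $(e,i)$ *reaches* a node $v$ if $v$ is reachable from $e$ along edges kept for $M_i$. Given also a tuple $X$, the node $v$ *receives* $M_i$ if some seed $(e,i)\in X$ reaches it. Let $A_i$ be the set of nodes that receive $M_i$. For utilities $u_1,u_2\ge0$ and $u_{1,2}$, define
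$$\sigma_\pi(X)=u_1|A_1\setminus A_2|+u_2|A_2\setminus A_1|+u_{1,2}|A_1\cap A_2|,\qquad \sigma(X)=\sum_\pi p(\pi)\,\sigma_\pi(X).$$

*Definition 4.1 (UBIM [8]).* Given an integer budget $B\ge 0$, maximize $\sigma(X)$ over the tuples $X\in3^V$ with at most $B$ seeds.

Since no tuple has more than $|V|$ seeds, we may assume that $B\le|V|$.

## 5 THE GREEDY APPROACH

The greedy algorithm of [8] spends its budget one seed at a time (see Algorithm 1). We assume that it evaluates $\sigma$ exactly, and we allow it to break ties arbitrarily.

**Algorithm 1: Greedy**

```
S ← ∅
for t = 1 to B do
    s ← a seed available for S that maximizes σ(S ∪ {s}) − σ(S)
    S ← S ∪ {s}
return S
```

We begin with the main theorem, and then turn to the performance of the algorithm.

**Theorem 5.1 (Sabato, Azaria and Hazon [8]).** *Suppose that*
$$\max(u_1,u_2)\le u_{1,2}\le u_1+u_2.\tag{2}$$
*Then $\sigma$ is monotone and bisubmodular.*

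*Proof.* Let
$$I_1=[0,\,u_1],\qquad I_2=[u_{1,2}-u_2,\ u_{1,2}].$$
The first inequality in (2) places both intervals inside $[0,u_{1,2}]$, and the second leaves no gap between them. Hence $I_1$, $I_2$ and $I_1\cup I_2$ have lengths $u_1$, $u_2$ and $u_{1,2}$.

Take a separate copy of the real line for every pair $(\pi,v)$, and let $\mu$ be total length, with the copy $(\pi,v)$ weighted by $p(\pi)$. Let a seed $(e,i)$ *cover* $I_i$ in the copy $(\pi,v)$ whenever it reaches $v$ under $\pi$, and let $C(X)$ be the set of points covered by the seeds of $X$. In the copy $(\pi,v)$, this set is the union of the intervals of the messages that $v$ receives, so its length is the utility of $v$. Thus
$$\sigma(X)=\mu(C(X)).\tag{3}$$

Adding a seed can only enlarge $C(X)$, so $\sigma$ is monotone. By (1), we have $C(X\sqcup Y)\subseteq C(X)\cup C(Y)$ and $C(X\sqcap Y)\subseteq C(X)\cap C(Y)$. Therefore
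$$\sigma(X\sqcup Y)+\sigma(X\sqcap Y)\le\mu\big(C(X)\cup C(Y)\big)+\mu\big(C(X)\cap C(Y)\big)=\sigma(X)+\sigma(Y).\qquad\square$$

Condition (2) is necessary for the conclusion to hold in every network. Take two nodes $a,b$, edges in both directions, and all probabilities equal to $1$. The tuples $X=(\{a\},\emptyset)$, $Y=(\emptyset,\{b\})$, $X\sqcup Y$ and $X\sqcap Y$ have values $2u_1$, $2u_2$, $2u_{1,2}$ and $0$. Monotonicity then forces the first inequality in (2), and bisubmodularity forces the second.

In [8] the approximation guarantee is deduced from Theorem 5.1 through the general result of [7]. It also follows directly from (3).

**Corollary 5.2 ([8]).** *If (2) holds, then the output $S$ of Algorithm 1 satisfies $\sigma(S)\ge\frac12\sigma(O)$ for every tuple $O$ with at most $B$ seeds.*

*Proof.* Let $S^t$ be the tuple after $t$ steps, and let $g_t=\sigma(S^t)-\sigma(S^{t-1})\ge0$. Since $\sigma(\emptyset)=0$, these gains sum to $\sigma(S)$.

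We assign a different step $t(o)$ to each seed $o=(e,i)\in O$. If the algorithm selects the node $e$, with either message, let $t(o)$ be the step at which it does so. These steps are distinct, because the seeds of $O$ have distinct nodes. Assign the other seeds of $O$ to distinct unused steps, which is possible as $|O|\le B$.

In both cases $o$ is available for $S^{t(o)-1}$, so the gain that it offers at step $t(o)$ is at most $g_{t(o)}$. By (3), this gain is the middle term in
$$\mu\big(C(\{o\})\setminus C(S)\big)\le\mu\big(C(\{o\})\setminus C(S^{t(o)-1})\big)\le g_{t(o)}.$$
Since $C(O)$ is the union of the sets $C(\{o\})$, we get
$$\sigma(O)\le\mu(C(S))+\sum_{o\in O}\mu\big(C(\{o\})\setminus C(S)\big)\le\sigma(S)+\sum_{t=1}^B g_t=2\sigma(S).\qquad\square$$

The tightness example in [8] is an abstract function, given by a table of values, on which the algorithm commits a good node to the wrong message. The next lemma carries out the same idea in a network.

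**Lemma 5.3.** *Let $u_1,u_2>0$ and $u_{1,2}$ satisfy (2), and let $\varepsilon>0$. There is a UBIM instance with these utilities and $B=2$ on which Algorithm 1 attains less than $\frac12+\varepsilon$ times the optimum.*

*Proof.* Let $N\ge u_{1,2}$. The network consists of two nodes $a,b$ and two disjoint sets of further nodes $L_1,L_2$, with $|L_i|=\lfloor N/u_i\rfloor-1$. Its edges are:

- $a\to b$, and $b\to v$ for all $v\in L_1$, with $(p_1,p_2)=(1,0)$;
- $a\to v$ for all $v\in L_2$, with $(p_1,p_2)=(0,1)$.

On their own, the seeds $(b,1)$ and $(a,2)$ have values $u_1\lfloor N/u_1\rfloor$ and $u_2\lfloor N/u_2\rfloor$, both at most $N$. The seed $(a,1)$ has value $u_1(\lfloor N/u_1\rfloor+1)$, which lies in $(N,N+u_1]$. Every other seed reaches only its own node, so its value is at most $u_{1,2}\le N$.

The algorithm therefore begins with $(a,1)$. After this step $(a,2)$ is unavailable, $(b,1)$ gains nothing, and any other seed gains at most $u_{1,2}$. Hence the output has value at most $N+u_1+u_{1,2}$.

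On the other hand, $(b,1)$ and $(a,2)$ reach disjoint sets of nodes, so $\sigma(\{b\},\{a\})>2N-u_1-u_2$. The ratio of the two bounds tends to $\frac12$ as $N\to\infty$. $\square$

## 6 CONCLUSION & FUTURE WORK

We have shown that under condition (2) the UBIM objective is the measure of a union of sets, one for each seed. Monotonicity, bisubmodularity and the greedy guarantee each follow from this in a few lines.

The proofs never use the independence of the coin flips, and the intervals can be chosen separately for each node. Theorem 5.1 and Corollary 5.2 therefore hold, with the same proofs, for any distribution of $\pi$ and for user-dependent utilities that satisfy (2) at every user. User-dependent utilities are one of the extensions proposed in [8].

We have not analyzed the table-based algorithms TAB and ETAB of [8]. It would be interesting to know whether (3) also leads to an approximation guarantee for them.
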